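# Spurious Valleys in Single-Minimum Neural Lyapunov Training

Claude

*Autonomous unpublished manuscript*

## Abstract

PolarNet models a Lyapunov function on $\mathbb R^m$ as the squared norm of a diffeomorphism, so that every candidate has exactly one critical point. We ask whether this restriction can itself trap training, and study the population loss for $m\ge2$. Without regularization, it creates no barrier in function space. If some controller and candidate certify stability with the required margin, then every strict sublevel set of the joint Lyapunov risk is path-connected, for every sampling density.

A gradient penalty $\lambda\|\nabla V\|^p$ changes the answer. Let $m=2$ or $p>\lceil m/2\rceil$, and let $\lambda$ be smaller than the top speed of the system if $p=1$. For every fixed smooth closed loop that has such a certificate, and every margin that is positive away from the origin, we construct a smooth positive sampling density with any prescribed number of spurious valleys. Each valley contains PolarNets and contains no Lyapunov function. The same loss is convex when the restriction is removed. The valleys are separated by a linking number, and under a large hard gradient bound they occur for every $m\ge2$ and $p\ge1$.

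## 1 Introduction

Neural Lyapunov control trains a controller and a stability certificate by penalizing violations of the Lyapunov inequality [2, 3]. Zhong, Cheng, Ye and Zhou [1] observed that training can stall when the candidate develops extra critical points. Their remedy, PolarNet, uses candidates $\|\Psi(x)\|^2$ with $\Psi$ an affine coupling flow. Such a function has no critical point except the origin.

This remedy changes the geometry of the search. For a fixed controller, the Lyapunov risk is convex in the candidate, and positive definite functions form a convex set. A straight segment therefore joins any candidate to any better one without raising the loss. That segment may pass through functions with several critical points, and PolarNet cannot follow it. It is natural to ask whether a detour always exists.

We show that the answer depends on regularization. For the unregularized risk, a detour exists with an arbitrarily small increase in loss, even when the controller is trained too (Theorem 1). With a gradient penalty, in the plane or for $p>\lceil m/2\rceil$, suitable sampling densities produce valleys from which no detour exists (Theorem 2). The obstruction is topological, so adding depth or width does not remove it. To our knowledge, these are the first results on the sublevel sets of a training loss over this class of candidates.

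## 2 Preliminary

### 2.1 Problem formulation

Consider $\dot x=f(x,u)$, where $f$ is smooth, $x\in\mathbb R^m$, $m\ge2$, and $u$ takes values in a convex set. Controllers are smooth maps $u(x)$. The training region $\mathcal X$ is the closure of a nonempty bounded open set.

**Definition 1 (Single pole function [1]).** A single pole function is a smooth, proper, positive definite function on $\mathbb R^m$ whose only critical point is $0$. We write $\mathcal S$ for those with invertible Hessian at $0$.

By [1, Theorems 1 and 2], $\mathcal S$ consists exactly of the functions $\|\Psi\|^2$, where $\Psi$ is a smooth diffeomorphism of $\mathbb R^m$ fixing $0$. After a reflection, we may assume that $\Psi$ preserves orientation.

A *PolarNet* is such a function in which $\Psi$ is a finite composition of layers
$$(x',x'')\mapsto\big(x',\ e^{f_s(x')}\odot x''+f_t(x')\big),$$
with two fixed blocks of coordinates alternating roles. Here $f_s$ and $f_t$ are tanh networks and $f_t$ has no biases. Depth and width are arbitrary.

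Write $\dot V=\langle\nabla V,f(x,u(x))\rangle$. We call $V\in\mathcal S$ a *certificate* if $\dot V<0$ on $\mathcal X\setminus\{0\}$. Given a continuous margin $q\ge0$ and a probability density $\rho$ on $\mathcal X$, define
$$L_\lambda(u,V)=\int_{\mathcal X}\Big[\max(0,\dot V+q)+\lambda\|\nabla V\|^p\Big]\rho\,dx,\qquad \lambda\ge0,\quad 1\le p<\infty. \tag{1}$$
For $q=\lambda=0$, this is the population form of the risk in [1]. The margin prevents the risk from being driven to zero by shrinking $V$. The penalty is a standard way to control the slope of $V$ for later verification.

Paths are continuous for uniform convergence of $u$, $V$ and $\nabla V$ on compact sets.

**Definition 2 (Spurious valley, after [4]).** A spurious valley of a loss $L$ on a given class is a path component of some set $\{L<c\}$ on which the infimum of $L$ exceeds its infimum over the class.

### 2.2 Limitation of existing guarantees

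Existing guarantees say that $\mathcal S$ contains a certificate under suitable stability assumptions, and that invertible networks can approximate it [1, 5, 6]. They do not say that it can be reached by lowering the loss. For fixed $u$, the loss (1) is convex in $V$, so it has no spurious valley on the class of all smooth positive definite functions. Any such valley on $\mathcal S$ is caused by the restriction to $\mathcal S$.

## 3 Main results

### 3.1 The unregularized risk

**Theorem 1.** Suppose there are a controller $u_*$, a function $V_*\in\mathcal S$ and a number $c_*$ such that
$$\mathcal X\subset\{V_*<c_*\},\qquad \dot V_*<0\ \text{ on }\{0<V_*\le c_*\},\qquad \dot V_*+q\le0\ \text{ on }\mathcal X.$$
Let $\rho$ be any density, $u_0$ any controller, $V_0\in\mathcal S$ and $\varepsilon>0$. Then there is a path from $(u_0,V_0)$ to $(u_*,V_*)$, with candidates in $\mathcal S$, along which
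$$L_0\le L_0(u_0,V_0)+\varepsilon.$$
In particular, $\{L_0<c\}$ is path-connected for every $c>0$. If $u_0=u_*$, the controller stays fixed along the path.

*Proof idea.* The risk differentiates $V$ only along the closed loop. A thin wall made of trajectories of $u_*$ therefore costs little, however steep $V$ is across it. We sweep such a wall through the state space. Behind it, we switch to $u_*$ and transport the defects of $V_0$ into a tiny neighborhood of the origin, where they can be undone cheaply. The full proof is in Appendix A.

**Remark 1.** The hypothesis holds if $q\le C\|x\|^2$ and $\mathcal X$ lies in the region of attraction of a closed loop with Hurwitz linearization at $0$. Rescale time to make the flow complete, compose a local quadratic Lyapunov function with a long-time flow map, and multiply by a large constant.

### 3.2 The clasp number

A gradient penalty charges for thin walls, and this exposes an invariant. Suppose that $V\in\mathcal S$ is low on a sphere $\alpha$ and high on a sphere $\beta$, with $\dim\alpha+\dim\beta=m-2$. Sublevel sets of $V$ are balls, so $\alpha$ can be filled inside the low set, uniquely up to homology. The way this filling winds around $\beta$ defines an integer, which we call the *clasp number*.

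Write $t$ for the last coordinate of $\mathbb R^m$, and $e_m=\nabla t$.

**Lemma 1.** Let $m=2$ or $p>\lceil m/2\rceil$. There are an open ball $\Omega$, a connected open set $U$ with $\overline U\subset\Omega$, a diffeomorphism $T$ compactly supported in $\Omega$, and $\theta>0$, such that $t\circ T=t$ near $\overline U$ and the following holds.

Fix any smooth embedding $\chi:\overline\Omega\to\mathbb R^m$. For $V\in\mathcal S$ put $v=V\circ\chi$, and call $V$ *admissible* if $\|\nabla v-e_m\|_{L^p(U)}<\theta$. On the admissible functions there is a locally constant integer $\nu(V)$ such that:

i) $\nu(V)=0$ if $v-t\circ T$ is constant on $\Omega$;

ii) $\nu(V)=1$ if $\|\nabla v-e_m\|_{L^p(\Omega)}<\theta$;

iii) $\nu(V)=1$ if $\partial_tv>0$ on $\Omega$.

Only $\theta$ depends on $p$.

*Proof idea.* Sobolev closeness does not control $v$ on a given sphere. It does control $v$ on most translates, and on most cylinders between translates. Most translates therefore give the same linking number. The full proof is in Appendix B.

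### 3.3 The regularized risk

We now freeze the controller, and write $g(x)=f(x,u(x))$ and $L(V)=L_\lambda(u,V)$.

**Theorem 2.** Let $m=2$ or $p>\lceil m/2\rceil$. Suppose that $g$ has a certificate and that $q>0$ away from $0$. Let $\lambda>0$, with $\lambda<\max_{\mathcal X}\|g\|$ if $p=1$. For every $N\ge1$, there are a smooth positive density $\rho$, a level $c$, a certificate $V_0$ and PolarNets $V_1,\dots,V_N$ such that:

i) $V_0,\dots,V_N$ lie in distinct path components of $\{V\in\mathcal S:L(V)<c\}$;

ii) for $k\ge1$, the component of $V_k$ contains no certificate, and the infimum of $L$ on it exceeds $L(V_0)$;

iii) $c-\inf_{\mathcal S}L>N\,\big(L(V_k)-\inf_{\mathcal S}L\big)$ for $k\ge1$.

*Proof.* Let $\ell(x,\xi)=\max(0,\langle\xi,g(x)\rangle+q(x))+\lambda\|\xi\|^p$.

*A certificate that is optimal at one point.* Choose an interior point $x_0\ne0$ of $\mathcal X$, with $\|g(x_0)\|>\lambda$ if $p=1$. Note that $g(x_0)\ne0$ in any case. Removing the part of $\xi$ orthogonal to $g(x_0)$ strictly lowers $\ell(x_0,\xi)$. Minimizing in the remaining variable shows that $\ell(x_0,\cdot)$ has a unique minimizer $\xi_0$, which is a negative multiple of $g(x_0)$.

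Given a certificate $V_*$, put
$$V_0=V_*+\omega(x)\langle\xi_0-\nabla V_*(x_0),\,x-x_0\rangle.$$
Here $\omega$ is a logarithmic cutoff: it takes values in $[0,1]$, equals $1$ near $x_0$, and both its support and $\sup\|x-x_0\|\|\nabla\omega\|$ are as small as we wish. On its support, $\dot V_0$ is close to a convex combination of the negative numbers $\dot V_*(x_0)$ and $\langle\xi_0,g(x_0)\rangle$. Thus $V_0$ is a certificate, and $\nabla V_0(x_0)=\xi_0$.

*Freezing the coefficients.* The flow box theorem gives a local chart $\chi$ with $\chi(0)=x_0$, in which $V_0=V_0(x_0)+t$ and $g$ is a negative multiple of $\partial_t$. For small $h>0$, set $v(z)=V(\chi(hz))/h$. The integrand becomes $\ell_h(z,\nabla v)$, where
$$\ell_h(z,\zeta)=\ell\big(\chi(hz),D\chi(hz)^{-\top}\zeta\big).$$
The limit $\ell_0(\zeta)$ has the unique minimizer $e_m$. It is comparable to $1+\|\zeta\|^p$, because $q(x_0)>0$. Consequently,
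$$\ell_h(z,\zeta)/\ell_0(\zeta)\to1\quad\text{as }h\to0, \tag{2}$$
uniformly for bounded $z$ and all $\zeta$.

Put $e=\ell_0-\ell_0(e_m)$. By continuity and growth, for every $\epsilon>0$ there is $C_\epsilon$ with
$$\|\zeta-e_m\|^p\le\epsilon+C_\epsilon\,e(\zeta). \tag{3}$$
Take $N$ disjoint translates $(\Omega_k,U_k,T_k)$ of the objects in Lemma 1, translated orthogonally to $e_m$. By (3), there is $\kappa>0$ such that, for each $D$ among the $U_k$ and $\Omega_k$,
$$\int_De(\nabla v)<\kappa\quad\Longrightarrow\quad\|\nabla v-e_m\|_{L^p(D)}<\theta. \tag{4}$$
Let $\nu_k$ be the clasp number of $V/h$ in the chart $\chi(h\,\cdot)$ on $\Omega_k$.

*The density.* Let $M=\int_\Omega e(\nabla(t\circ T))$, and fix $\eta>0$ with $N\eta M<\kappa/2$. Choose smooth $w_k\ge0$, equal to $1$ on $U_k$ and supported in an open subset of $\Omega_k$ on which $t\circ T_k=t$. Choose a smooth compactly supported $w'\ge0$ equal to $1$ on every $\Omega_k$. Set
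$$w=\sum_kw_k+\eta w',\qquad b=\ell_0(e_m)\int w,\qquad c=b+\kappa/2.$$
Let $\rho\,dx$ be the image of $w\,dz$ under $\chi(h\,\cdot)$, plus $h\,dx$ on $\mathcal X$. We omit the normalization, which multiplies $L$ and $c$ by the same constant. By (2), uniformly in $V$,
$$L(V)\ge(1-o(1))\Big(b+\int e(\nabla v)\,w\Big)\quad\text{as }h\to0. \tag{5}$$

*The valleys.* Let $V_k$ be $V_0$ composed with $T_k$, where $T_k$ is transported by $\chi(h\,\cdot)$ and extended by the identity. Then $V_k\in\mathcal S$, and its gradient on $\mathcal X$ is bounded uniformly for small $h$. Hence
$$L(V_0)\to b,\qquad L(V_k)\to b+\eta M,\qquad \inf_{\mathcal S}L\to b.$$
For small $h$, all these functions lie in $\{L<c\}$, and iii) holds.

By (5), $L(V)<c$ implies $\int e(\nabla v)w<\kappa$ for small $h$. By (4), every $\nu_k$ is then defined on $\{L<c\}$, and so is constant on each path component. Lemma 1 gives $\nu_k(V_k)=0$ and $\nu_k(V_l)=1$ for $l\ne k$. This proves i).

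A certificate has $\partial_tv>0$ on $\Omega_k$. It therefore has $\nu_k=1$ whenever it lies in $\{L<c\}$, and cannot belong to the component of $V_k$. On that component, (4) and Lemma 1 ii) force $\int_{\Omega_k}e(\nabla v)\ge\kappa$. Thus $L\ge(1-o(1))(b+\eta\kappa)$ there, and this bound exceeds $L(V_0)$ for small $h$. This proves ii).

Finally, PolarNets are dense in $\mathcal S$ by Appendix C. The conditions $L<c$, iii) and the values of the $\nu_k$ are open conditions, and they are all that the argument used about $V_1,\dots,V_N$. We may therefore replace these functions by nearby PolarNets. ∎

**Remark 2.** A continuous training trajectory that starts at $V_k$, $k\ge1$, and never increases $L$ will never reach a certificate. This includes gradient flow, even if layers and neurons are added along the way without changing the represented function.

**Corollary 1.** Let $m\ge2$ and $p\ge1$ be arbitrary, and keep the other assumptions of Theorem 2. For every sufficiently large $\Lambda$, its conclusions hold with $\mathcal S$ replaced by $\{V\in\mathcal S:\|\nabla V\|<\Lambda\text{ on }\mathcal X\}$.

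*Proof.* The gradients of $V_0,\dots,V_N$ have a bound independent of $N$ once $h$ is small. Take $\Lambda$ above this bound. In the restricted class, $\nabla v$ ranges over a bounded set, on which (3) holds with exponent $m$ in place of $p$. Since $m>\lceil m/2\rceil$, we can repeat the proof using Lemma 1 with exponent $m$. ∎

## 4 Example

Take $\dot x=-x$ on $\mathcal X=[-1,1]^2$, with $q=\|x\|^2$ and $p=1$. For $\lambda=0$, Theorem 1 excludes spurious valleys for every density. For each $0<\lambda<\sqrt2$, Theorem 2 gives densities with arbitrarily many.

In the plane, the invariant involves only three points: two low points and one high point. The sublevel set is a disc, so it selects one homotopy class of paths between the low points in the complement of the high point. To change that class, a single pole function must bring the height of a low point up to that of the high point. The loss resists this. An unrestricted function can instead open the second route before closing the first, at the price of temporary critical points.

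## 5 Limitations and future directions

Both theorems concern population losses. Theorem 1 produces a path in function space. It does not assert that gradient descent finds that path, or that a network of a given size can follow it.

In Theorem 2, the controller is frozen, the density is constructed for the purpose, and the size of the trapped networks is not estimated. An optimizer with finite steps could jump over a barrier. We have not decided whether valleys occur under uniform sampling. We also leave open the range $m\ge3$, $p\le\lceil m/2\rceil$ without a hard gradient bound.

## 6 Related works

Cheng, Wang and Manchester [7] used squared norms of invertible networks as Lyapunov functions before PolarNet. Boumal, Criscitiello and Rebjock [8] proved a closely related representation theorem. Jongeneel [5, 6] proved existence and approximation results for Morse Lyapunov functions, and pointed out that approximation must control derivatives. Kvalheim [9] studied the topology of spaces of stable vector fields and Lyapunov functions. Our question concerns the subsets cut out by a loss, most of whose members are not certificates.

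Spurious valleys have been studied for networks of limited width [4, 10], where widening the network can remove them. Ours persist at every size. Defining invariants on generic slices of Sobolev maps goes back to White [11]. Rubinstein and Sternberg [12] used such invariants to produce local minimizers, and Hencl and Malý [13] combined slicing with linking numbers. Appendix B borrows these techniques. Appendix C is a real version of the argument of Andersén and Lempert [14], and we claim no novelty for it.

## 7 Conclusion

When a certificate with the required margin exists, the single pole restriction creates no spurious valley for the unregularized risk in function space. With a gradient penalty and a suitable sampling density, it can turn a convex problem into one with arbitrarily many valleys, already for $\dot x=-x$ in the plane. The architecture and the regularizer should therefore be assessed together.

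## A Proof of Theorem 1

Write $\mu=\rho\,dx$ and $Q=\max_{\mathcal X}q$.

### A.1 Flow coordinates

Choose a smooth complete vector field $g$ that equals $f(x,u_*(x))$ on $\mathcal X$ and satisfies $\langle\nabla V_*,g\rangle<0$ away from $0$. To obtain it, blend the closed loop with $-\nabla V_*$ outside $\mathcal X$, and slow the result down near infinity.

Every nonzero trajectory crosses the sphere $\Sigma=\{V_*=c_*\}$ exactly once. We thus have coordinates $(\sigma,r)\in\Sigma\times\mathbb R$ on $\mathbb R^m\setminus\{0\}$ in which $g=-\partial_r$. The origin corresponds to $r\to-\infty$.

Compose $V_*$ with a sufficiently steep increasing function that is the identity on $[0,c_*]$. This arranges $\partial_rV_*\ge Q$ outside a compact set. The segment between the old and new $V_*$ lies in $\mathcal S$ and is constant on $\mathcal X$, so we may work with the new one.

### A.2 Preparation outside the training region

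Write $V_0=V_*\circ k$, where $k$ is an orientation-preserving diffeomorphism fixing $0$. The maps $k(sx)/s$, followed by a path in $GL_m^+$, join $k$ to the identity. Cutting off the generating vector field gives a compactly supported isotopy $k_s$ fixing $0$, with $k_0=\mathrm{id}$ and $k_1=k$ on an open ball $B\supset\mathcal X$ centered at $0$.

The map $j=k_1^{-1}\circ k$ is the identity on $B$. Hence $V_*\big(k_1(j(sx)/s)\big)$, extended continuously to $s=0$, joins $V_0$ to $V_*\circ k_1$ without changing anything on $\mathcal X$.

We may therefore assume $V_0=F_1$, where $F_s=V_*\circ k_s$. There are $M,r_0>0$ such that, for all $s\in[0,1]$,
$$\partial_rF_s\ge-M\ \text{ everywhere},\qquad \partial_rF_s\ge Q\ \text{ for }r\ge r_0. \tag{6}$$

### A.3 The sweep

Take $K$ large and $\delta$ small. Choose a smooth function $\psi(r)$ with $0\le\psi'\le1$, equal to $0$ for very negative $r$ and to $K+r_0$ for $r\ge-K$. Choose a smooth $\omega(r)\in[0,1]$, equal to $0$ for very negative $r$ and to $1$ on the support of $\psi$.

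Let $\zeta$ be a smooth function on $\Sigma$ whose level sets have measure zero, such as a height function on the sphere. This is where $m\ge2$ is used. Let $A:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define
$$h_s(\sigma,r)=\Big(\sigma,\ r+A\big(\tfrac{s-\zeta(\sigma)}{\delta}\big)\psi(r)\Big),\qquad b_s=A\big(\tfrac{s-\zeta(\sigma)}{\delta}+1\big)\,\omega(r).$$
Each $h_s$ is a diffeomorphism of $\mathbb R^m$ that is the identity near $0$. The $r$-derivative of its second component lies in $[1,2]$.

Follow the pair
$$\big(u_0+b_s(u_*-u_0),\ V_0\circ h_s\big)$$
as $s$ runs from $\min\zeta-\delta$ to $\max\zeta+\delta$. It starts at $(u_0,V_0)$. Where $\zeta>s+\delta$, it is unchanged. Where $\zeta<s-\delta$ and $r>-K$, the controller is $u_*$ and the integrand vanishes by (6).

The integrand is bounded everywhere by a constant $C\ge 2M+Q$ independent of $K$ and $\delta$. Indeed, where $b_s=1$, the controller is $u_*$ and $\dot V\le2M$. Where $b_s<1$, the map $h_s$ is locally the identity, so the candidate is $V_0$ and the input lies in a fixed compact set. The loss is therefore at most
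$$L_0(u_0,V_0)+C\mu\{|\zeta-s|\le\delta\}+C\mu\{r\le-K\}.$$
The law of $\zeta$ under $\mu$ has no atoms. So the last two terms sum to less than $\varepsilon$, uniformly in $s$, for small $\delta$ and large $K$.

### A.4 Removal of the remaining defect

Let $h(\sigma,r)=(\sigma,r+\psi(r))$ be the final map of the sweep. We finish in three steps.

1. Move the controller linearly to $u_*$. It changes only where $\omega<1$, and there the candidate is $V_0$.
2. Follow $F_s\circ h$ from $s=1$ to $s=0$.
3. Follow the segment from $V_*\circ h$ to $V_*$. Both functions have positive $r$-derivative and agree near $0$, so the segment lies in $\mathcal S$.

In each step, the integrand vanishes on $\mathcal X\cap\{r>-K\}$ and is at most $C$ elsewhere. The loss stays below $\varepsilon$. ∎

## B Proof of Lemma 1

### B.1 The clasp

Put $i=\lfloor m/2\rfloor-1$ and $j=\lceil m/2\rceil-1$. Use coordinates $(y,w,t)\in\mathbb R^{i+1}\times\mathbb R^j\times\mathbb R$. Let
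$$\Sigma=\{w=0,\ \|y\|^2+t^2=1\},\qquad A=\Sigma\cap\{t\ge-\tfrac12\},\qquad F_0=\Sigma\cap\{t\le-\tfrac12\}.$$
Orient these so that $\partial A=\partial F_0=:\alpha$ and $\Sigma=A-F_0$.

For $m\ge3$, let
$$\beta=\{y=0,\ \|w\|^2+(t-1)^2=\tfrac1{16}\}.$$
For $m=2$, let $\beta$ be the point $(0,\tfrac34)$, and read linking numbers as winding numbers. In both cases, we can orient $\beta$ so that $\operatorname{lk}(\Sigma,\beta)=1$.

Let $\Phi=\{t=-2,\ \|(y,w)\|\le1\}$ be the floor, and let $o=(-\tfrac{\sqrt3}2e_1,0,-\tfrac12)\in\alpha$. Let $J'$ be the vertical segment from $\Phi$ to $o$. Let $J$ be the vertical segment from $\Phi$ to $(0,\tfrac14e_1,1)\in\beta$ if $m\ge3$, and to $\beta$ if $m=2$. Put
$$\Gamma'=\Phi\cup J\cup J'\cup\beta,\qquad\Gamma=A\cup\Gamma'.$$
Then $\Gamma$ is compact and connected, and $A\cap\Gamma'=\{o\}$.

Since $J\cup\beta\subset\{y=0\}$, there is a compactly supported diffeomorphism $H$ that changes only $y_1$, is the identity on a neighborhood $O$ of $o$, and sends $J\cup\beta$ into $\{y_1=2\}$. It preserves $t$, and
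$$A\cap H(\Gamma')=\{o\},\qquad\operatorname{lk}(\Sigma,H(\beta))=0.$$

The disc $A$ contracts within itself toward $o$. Cut off the contracting vector field very near $o$, and extend it to a thin neighborhood of the rest of $A$. Its long-time flow is a compactly supported diffeomorphism $S$ that sends $A$ into $O$ and is the identity near $\Gamma'\cup H(\Gamma')$.

Define $T=S^{-1}\circ H\circ S$. It equals the identity near $A$ and equals $H$ near $\Gamma'$. Thus $t\circ T=t$ near $\Gamma$. Choose a bounded connected neighborhood $U$ of $\Gamma$ with smooth boundary, such that $t\circ T=t$ near $\overline U$. Choose an open ball $\Omega$ containing $\overline U$, $\Sigma$ and the support of $T$.

### B.2 A slicing estimate

Fix $0<\delta<\tfrac18$ with $\Gamma+B_\delta\subset U$ and $\Sigma+B_\delta\subset\Omega$. Let $P:[0,1]^k\to\mathbb R^m$ be smooth, where $k\le\lceil m/2\rceil$. Our hypothesis gives $k<p$ or $k\le1$, so $W^{1,p}([0,1]^k)$ embeds in $C^0$. For smooth $\phi$, apply this embedding to $\phi(P(\cdot)+d)$ and integrate over $d$. Fubini's theorem gives
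$$\int_{\{d:\,P+d\subset U\}}\ \sup_{P+d}|\phi|^p\,\mathrm dd\le C\|\phi\|_{W^{1,p}(U)}^p. \tag{7}$$
Here $C$ depends only on $m$, $p$ and the Lipschitz constant of $P$. The same estimate holds with $\Omega$ in place of $U$.

### B.3 Definition of the invariant

Identify $\Omega$ with its image under $\chi$, and orient the ambient space accordingly. Given an admissible $V$, subtract the constant for which $v-t$ has mean zero on $U$. Continue to call the resulting function $v$, now on the whole ambient space. The set $\{v<0\}$ is empty or diffeomorphic to an open ball. Poincaré's inequality gives $\|v-t\|_{W^{1,p}(U)}\le C\theta$.

Let $G(v)$ be the open set of $d\in B_\delta$ such that $v<0$ on $\alpha+d$ and $v>0$ on $\beta+d$. For $d\in G(v)$, choose an integer chain $F$ in $\{v<0\}$ with boundary $\alpha+d$. Define
$$\nu(v;d)=\operatorname{lk}\big((A+d)-F,\ \beta+d\big).$$
This does not depend on $F$, because $\{v<0\}$ is contractible and misses $\beta+d$. It is locally constant in $(v,d)$, since the same compact chain, extended by a thin collar, serves for nearby pairs.

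Choose $d,d'$ independently and uniformly in $B_\delta$. The cylinders $\alpha+[d,d']$ and $\beta+[d,d']$ have dimensions $i+1$ and $j+1$, both at most $\lceil m/2\rceil$. They are covered by a fixed number of uniformly Lipschitz maps $P$. Apply (7) with $d'-d$ fixed, and then integrate over $d'-d$. For small $\theta$, we get $|v-t|<\tfrac14$ on both cylinders with probability at least $0.9$. In that event, $[d,d']\subset G(v)$.

If the components of $G(v)$ have relative measures $\mu_l$ in $B_\delta$, it follows that $\sum_l\mu_l^2\ge0.9$. Hence $\max_l\mu_l\ge0.9$. We define $\nu(V)$ as the unique value that $\nu(v;\cdot)$ takes on more than half of $B_\delta$.

This value is taken on a compact set of relative measure greater than $\tfrac12$. By compactness, nearby functions take the same value on that set. Thus $\nu$ is locally constant.

### B.4 The three values

i) Here $v=t\circ T$ on $\Omega$ and $G(v)=B_\delta$. Take $d=0$ and $F=T^{-1}(F_0)$. Applying $T$ to both cycles gives
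$$\nu(V)=\operatorname{lk}(A-F_0,H(\beta))=0.$$

ii) Poincaré's inequality on $\Omega$, with the mean taken over $U$, gives $\|v-t\|_{W^{1,p}(\Omega)}\le C\theta$. By (7), after decreasing $\theta$, more than half of all $d$ satisfy $v<0$ on $F_0+d$ and $v>0$ on $\beta+d$. Taking $F=F_0+d$ gives $\nu(V)=1$.

iii) Let $D\subset\Phi$ be the flat $(i+1)$-disc bounded by the vertical projection of $\alpha$. By (7), after decreasing $\theta$ again, more than half of all $d$ lie in $G(v)$ and satisfy $v<0$ on $D+d$. Since $\partial_tv>0$, we also have $v<0$ on the vertical cylinder from $\alpha+d$ down to $\partial D+d$.

Let $F$ be this cylinder together with $D+d$. The cycle $F-(F_0+d)$ lies in the convex set $\Omega\cap\{t<0\}$, which misses $\beta+d$. Hence $\nu(v;d)=\operatorname{lk}(\Sigma,\beta)=1$. ∎

## C Density of PolarNets

We show that every orientation-preserving diffeomorphism $\Psi$ fixing $0$ is a limit of PolarNet coupling flows, in $C^1$ on compact sets. Let $\mathcal G$ be the set of diffeomorphisms that are such limits. It is closed under composition and limits. Identity layers are available, so alternation is no restriction.

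Tanh networks approximate smooth functions in $C^1$ on compact sets [15, Theorem 4.1]. Bias-free ones approximate linear maps, because $\tanh(\epsilon s)/\epsilon\to s$. Hence $\mathcal G$ contains all layers with smooth $f_s$ and linear $f_t$. The linear shears between the two blocks generate $SL_m(\mathbb R)$, so $SL_m(\mathbb R)\subset\mathcal G$.

The coordinates $x_1$ and $x_m$ lie in different blocks. For a polynomial $a$, the flow of $a(x_1)x_m\partial_m$ is a scaling layer. If $a>0$, the flow of $a(x_1)x_1\partial_m$ is a linear shear conjugated by a scaling layer. Every polynomial is a difference of positive polynomials, and these shears commute. Thus, for each $d\ge1$, $\mathcal G$ contains the flows of
$$x_1^d\,\partial_m,\qquad x_1^{d-1}x_m\,\partial_m,$$
and of all their $SL_m$-conjugates.

By Pieri's rule, the homogeneous vector fields of degree $d$ form an $SL_m$-module with exactly two irreducible summands, one of which consists of the divergence-free fields. The first field above lies in that summand, and the second has nonzero divergence. Their conjugates therefore span the module. So every polynomial field vanishing at $0$ is a finite sum of complete fields whose flows lie in $\mathcal G$.

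As in Appendix A.2, $\Psi$ is the time-one map of a smooth time-dependent field vanishing at $0$. Take a ball whose interior contains the trajectories of a given compact set. On this ball, approximate the field in $C^2$ by polynomial fields that vanish at $0$ and are piecewise constant in time. The Lie–Trotter formula, applied to the tangent lifts of these fields, approximates their flows in $C^1$ by products of elements of $\mathcal G$. Hence $\Psi\in\mathcal G$. ∎
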